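\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{enumerate}
\usepackage[margin=1.25in]{geometry}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\base}{\underline{\pi}}
\newcommand{\none}{\pi_{\emptyset}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Managing Persuasion under Convex Preference Uncertainty:\\
The Optimality of Ratchet Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A receiver commits to a way of using the evidence of a sender whose preferences and feasible experiments he does not know. Bergemann, Gan and Li showed that a fixed quota is optimal when her bias is state-independent and otherwise unrestricted. We characterize what the receiver can guarantee when her utility lies in an \emph{arbitrary convex set}. States and actions are finite, and mechanisms may elicit reports and randomize over disclosed experiments. A guarantee that is nondecreasing in the second-best payoff is attainable if and only if it is attainable by a \emph{ratchet rule}. This is an online rule that receives experiments one at a time and makes only revisions that every possible sender weakly prefers. The result covers max-min utility, min-max regret and the competitive ratio.

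When the bias is one-dimensional, an explicit band rule is optimal, and its value is determined by triples of experiments. With two actions, no baseline information and a vanishing state-independent bias of unknown sign, optimal regret is one quarter of that of the best decision rule, which conditions only on the chosen experiment and its signal. With nonnegative payoffs, a null action and a sender's utility within a factor $\kappa$ of the receiver's, ratchet rules secure the share $(\kappa-1)/(\kappa\ln\kappa)$ of the second best, against $1/\kappa$ for decision rules. Both shares are sharp across environments.
\end{abstract}

\noindent\textbf{\textit{JEL---}} D47, D82, D83

\newpage

\section{Introduction}

\subsection{Motivation}

A regulator who relies on a firm's tests, or a user who relies on the evaluations of an AI system, faces two unknowns. He does not know what the expert wants, and he does not know what evidence she could produce. The two interact, because an expert who dislikes the use that would be made of a good experiment can claim not to have it.

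\citet{BGL}, henceforth BGL, model this problem with a \emph{receiver} who commits to a rule and a \emph{sender} who then selects an experiment from a privately known set. If the sender's utility is the receiver's plus an unrestricted function of the action, the receiver should fix the distribution of his actions in advance. Such a quota makes the bias irrelevant. If the sender's utility can be anything at all, the worst case leaves him with only the evidence he already knew to exist.

Most receivers know something in between. A regulator knows that the firm wants approval, though not how badly. A user may know that a reward model is accurate up to a bounded error, which may depend on the state. In such cases the receiver can let new evidence change his behavior in a direction the sender dislikes, provided that better decisions compensate her. He must then screen her preferences together with a set of experiments, and both can be multidimensional.

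This paper characterizes the solution for every convex set of sender utilities. We allow mechanisms that elicit reports and draw the experiment by lottery from those disclosed. Consider the following problem, which has no incentives in it. Experiments arrive one at a time. After each arrival the receiver must hold a plan that uses only the experiments seen so far and meets his payoff target. He may revise the plan only if every possible sender weakly prefers the revision. We call a solution a \emph{ratchet rule}.

Our main result is that a payoff target is attainable by some mechanism if and only if some ratchet rule meets it (Theorem~\ref{thm:main}). The target can be any nondecreasing function of the second-best payoff, which is what the receiver would earn with free use of the sender's best experiment. The static design problem is therefore exactly an online problem. An optimal mechanism asks the sender to list her experiments in an order of her choosing and runs the online rule on the list. The rule can be chosen so that the receiver's payoff does not depend on her preferences.

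The theorem explains the quota. When the bias ranges over a linear space, no revision can change the expectation of any bias, so the online problem is decided by its first move. When the receiver knows more, the quota can move at a speed limited by the growth of his own payoff. We use this observation in three ways.

First, we solve the problem when the bias is an unknown multiple of a known, possibly state-dependent, function. The multiple may lie in any closed interval containing zero. An optimal mechanism offers an explicit band that depends on the disclosed experiments, and attainability is decided by an inequality on triples of experiments (Theorem~\ref{thm:band}).

Second, we show that general mechanisms can do much better than \emph{decision rules}, which condition only on the chosen experiment and its signal. In BGL's setting the two classes have the same value. With two actions, no baseline information and a small state-independent bias of unknown sign, the best decision rule is asymptotically no better than acting myopically. Ratchet rules remove three quarters of its regret (Proposition~\ref{prop:four}).

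Third, we bound the cost of misalignment for any number of actions. Suppose that a state-independent bias has range at most $L$ and that the best quota has regret $R_Q$. If the baseline evidence is valuable enough, the receiver can reduce regret to $R_Q-R_Q^2/(2L)$ when $R_Q\le L$, and to $L/2$ otherwise (Theorem~\ref{thm:additive}). Suppose instead that payoffs are nonnegative, that a null action exists, and that the sender's utility is within a factor $\kappa$ of the receiver's in every state. Then decision rules can lose a factor $\kappa$, while ratchet rules lose only a factor of order $\ln\kappa$ (Theorem~\ref{thm:stakes}). These bounds are sharp across environments.

\subsection{Related Work}

The model and the question come from BGL. Their quota theorems follow from Theorem~\ref{thm:main} when the set of biases is a linear space (Corollary~\ref{cor:quota}). Their lower bounds use feasible sets with two elements. For general preference sets, no fixed number of elements suffices across environments (Remark~\ref{rem:depth}).

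Two closely related papers study concealed options when the agent's payoff from each disclosed option is known. \citet{GS} solve for regret-minimizing project choice. Their multiproject mechanism promises the agent the most that could still be delivered if one particular project were added to the proposal. Our recursion \eqref{eq:recursion} develops this look-ahead idea for unknown preferences and arbitrarily many additions. \citet{GL} treat general choice sets, including sets of experiments. They reduce incentive compatibility to monotonicity of a scalar promised utility and characterize undominated and Bayesian-optimal mechanisms. With unknown preferences there is no scalar promise, and Lemma~\ref{lem:common} provides its replacement.

\citet{BKM} allow both preferences and capabilities to be private, using the one-sided imitation structure of \citet{GreenLaffont}. They characterize implementability with reward schedules and solve Bayesian examples. Our receiver has no rewards and no prior over types. \citet{Frankel} and \citet{AGH} study max-min delegation under preference uncertainty when there are no capabilities to conceal.

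Connections between delegation and online selection are known in Bayesian models. \citet{KK} relate delegated search to prophet inequalities, and \citet{BD} use online contention resolution. \citet{BHHS} obtain a guarantee that is logarithmic in a misalignment parameter for delegated online search with known distributions. Our equivalence is prior-free and exact in each environment.

Several tools are borrowed. The requirement that nobody lose when the feasible set grows is a monotonicity axiom of bargaining theory \citep{Kalai,TM}. Here it is derived from incentives, and the parties are the possible types of one sender. The recursion computes a viability kernel \citep{Aubin}, and the band has the form of the Lipschitz envelopes of \citet{McShane}. The rules in Section~\ref{sec:many} average over shifted grids, as in randomized algorithms for the buyback problem \citep{AK}.

\section{Model}

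\subsection{Payoff Environment}

A receiver (he) takes an action from a finite set $A$. The state is drawn from a finite set $\Omega$ according to a full-support prior $\rho$. His utility is $u:A\times\Omega\to\RR$. The utility $v$ of the sender (she) is known only to lie in a nonempty \emph{convex} set
\[
V\subseteq\RR^{A\times\Omega}.
\]
The set $V$ need not be closed or bounded, and it need not contain $u$.

An experiment is a distribution over posteriors with mean $\rho$, and experiments carry the weak topology. We write $\none$ for no information. As in BGL, a baseline experiment $\base$ is known to be available, and all the sender's experiments Blackwell dominate it. Statements about all experiments refer to those that dominate $\base$. The sender privately knows her feasible set $\Pi\in\cP$, where $\cP$ is the family of compact sets of such experiments that contain $\base$.

An \emph{outcome} $x$ is a joint distribution of the action and the state. We write $g(x)$ for the expectation of a function $g$ under $x$. Let $K(\pi)$ be the set of outcomes obtained by acting, possibly at random, on the signal of $\pi$. Allowing lotteries over experiments gives
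\[
K(\Pi)=\operatorname{conv}\bigcup_{\pi\in\Pi}K(\pi).
\]
The set $K(\pi)$ is compact and convex. Its support function in direction $g$ is $\int\max_a\mathbb{E}_{\mu}[g(a,\omega)]\dd\pi(\mu)$, which is continuous in $\pi$. Hence $K(\Pi)$ is compact. The \emph{second-best payoff} is
\[
u^*(\Pi)=\max_{x\in K(\Pi)}u(x).
\]
We define the value $u^*(\pi)$ of a single experiment in the same way. An experiment in $\Pi$ with value $u^*(\Pi)$ is a \emph{best} experiment of $\Pi$.

\subsection{Robustness and Regret}

The sender can conceal experiments but cannot fabricate them. A \emph{mechanism} assigns an outcome $m(\Pi,v)\in K(\Pi)$ to each type $(\Pi,v)\in\cP\times V$, subject to
\begin{equation}\label{eq:IC}
v(m(\Pi,v))\ge v(m(\hat\Pi,\hat v))\qquad\text{for all types }(\hat\Pi,\hat v)\text{ with }\hat\Pi\subseteq\Pi .
\end{equation}
Any protocol in which a sender can imitate a less capable one induces such a map through her best responses. These are the general mechanisms of Section~6 of BGL, extended to allow lotteries over experiments.

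A \emph{decision rule}, the main class in BGL, assigns one outcome in $K(\pi)$ to each experiment $\pi$ and lets the sender choose $\pi$. Our impossibility results for decision rules use only finite feasible sets and hold under any tie-breaking.

A \emph{target} is a nondecreasing function $t:\RR\to\RR$, and we abbreviate $t(u^*(\Pi))$ to $t(\Pi)$. The target is \emph{attainable} if some mechanism satisfies
\[
u(m(\Pi,v))\ge t(\Pi)\qquad\text{for all }(\Pi,v).
\]
Worst-case regret $R$ corresponds to $t(s)=s-R$, and a competitive ratio $c\ge0$ to $t(s)=cs$. The $\gamma$-generalized regret used by BGL corresponds to $t(s)=(\gamma s-R)/(1-\gamma)$ with $\gamma\in[0,1)$, and $\gamma=0$ gives max-min utility. Mechanisms form a closed subset of a product of compact sets, so the min-max regret is achieved.

The benchmark throughout is $u^*(\Pi)$. With a state-independent bias, this equals the payoff of a receiver who knows the sender's type (BGL, Proposition~2). With a state-dependent bias it can be more demanding.

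\section{Regret Minimizing Mechanisms}

\subsection{Ratchet Rules}

Write $x\preceq x'$ if $v(x)\le v(x')$ for every $v\in V$. This relation is transitive, and it says that $x'-x$ lies in a fixed closed convex cone. A \emph{list} is a finite sequence $(\pi_1,\dots,\pi_j)$ of experiments, possibly empty and possibly with repetitions. Put $\Pi_j=\{\base,\pi_1,\dots,\pi_j\}$.

\begin{definition}[Ratchet Rules]
A \emph{ratchet rule} assigns to each list an outcome $x_j=x(\pi_1,\dots,\pi_j)\in K(\Pi_j)$ such that, along every list,
\[
x_0\preceq x_1\preceq\dots\preceq x_j .
\]
The outcome $x_0$ of the empty list is the \emph{default}. The rule \emph{meets} $t$ if $u(x_j)\ge t(\Pi_j)$ for every list. It meets $t$ \emph{tightly} if $u(x_j)=\max\{u(x_0),t(\Pi_j)\}$ for every list.
\end{definition}

Only the last outcome on the list is carried out. It may depend on the order of the list, and the sender is free to exploit this. Whatever order she prefers, she loses nothing by adding her best experiment at the end.

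\begin{lemma}[Implementation]\label{lem:implement}
If a ratchet rule meets $t$, then $t$ is attainable. If it meets $t$ tightly, the mechanism can be chosen so that $u(m(\Pi,v))=\max\{u(x_0),t(\Pi)\}$ for every type.
\end{lemma}

\begin{proof}
Consider the lists drawn from $\Pi$ that end with a best experiment of $\Pi$, and let $D(\Pi)$ be the closure of the set of their outcomes. This is a nonempty compact subset of $K(\Pi)$ on which $u\ge t(\Pi)$. In the tight case, $u=\max\{u(x_0),t(\Pi)\}$ on $D(\Pi)$.

Let $m(\Pi,v)$ maximize $v$ on $D(\Pi)$. If $\hat\Pi\subseteq\Pi$, any list drawn from $\hat\Pi$ can be extended by a best experiment of $\Pi$, and the extension does not lower $v$. Thus $\max_{D(\Pi)}v\ge\max_{D(\hat\Pi)}v$, which gives \eqref{eq:IC}.
\end{proof}

\begin{remark}
Suppose that every $v\in V$ can be written as $\lambda u+(1-\lambda)v'$ with $\lambda\in(0,1]$ and $v'\in V$. Then every sender strictly prefers any revision that raises $u$. Every optimal list therefore gives the receiver at least $t(\Pi)$, however the sender breaks ties.
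\end{remark}

\subsection{The Optimality of Ratchet Rules}

For finite $\Pi\in\cP$, define the outcomes that can withstand $k$ further disclosures:
\begin{align}
S_0(\Pi)&=\{x\in K(\Pi):u(x)\ge t(\Pi)\},\nonumber\\
S_{k+1}(\Pi)&=\{x\in S_0(\Pi):\text{for every }\pi\text{ there is }x'\in S_k(\Pi\cup\{\pi\})\text{ with }x\preceq x'\}.\label{eq:recursion}
\end{align}
By induction, these sets are compact, convex and decreasing in $k$.

\begin{theorem}[Optimality of Ratchet Rules]\label{thm:main}
For every nonempty convex set $V$ and every target $t$, the following are equivalent:
\begin{enumerate}[(i)]
\item $t$ is attainable;
\item $S_k(\{\base\})\neq\emptyset$ for every $k$;
\item some ratchet rule meets $t$;
\item some ratchet rule meets $t$ tightly.
\end{enumerate}
In particular, for every $\gamma\in[0,1)$, a ratchet rule minimizes worst-case $\gamma$-generalized regret among all mechanisms, and it can be chosen so that the receiver's payoff does not depend on $v$.
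\end{theorem}

A mechanism appears to have much more freedom than a ratchet rule. It sees the whole feasible set at once, and it can reward a disclosure differently for different preferences. A ratchet rule must find a single revision that satisfies all preferences, and then continue from it. The next lemma shows that a lottery over the mechanism's rewards is such a revision. It also shows that the same step can be taken again from that lottery.

\begin{lemma}[Common Improvement]\label{lem:common}
Given a mechanism $m$, let $Z(\Pi)$ be the closed convex hull of $\{m(\Pi,v):v\in V\}$. If $\Pi\subseteq\Pi'$ and $x\in Z(\Pi)$, there is $x'\in Z(\Pi')$ with $x\preceq x'$.
\end{lemma}

\begin{proof}
Fix $v\in V$. By \eqref{eq:IC}, $v(m(\Pi',v))\ge v(m(\Pi,\hat v))$ for all $\hat v$, and hence $v(m(\Pi',v))\ge v(x)$. Therefore
\[
\inf_{v\in V}\ \max_{x'\in Z(\Pi')}\ [v(x')-v(x)]\ge0 .
\]
The bracket is continuous and affine in each of $v$ and $x'$. Both sets are convex and $Z(\Pi')$ is compact. Under these conditions the minimax theorem \citep{Sion} allows the infimum and the maximum to be exchanged, which gives the required $x'$.
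\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{(i) implies (ii).} If $m$ attains $t$, then $\emptyset\ne Z(\Pi)\subseteq S_0(\Pi)$. Lemma~\ref{lem:common} and induction give $Z(\Pi)\subseteq S_k(\Pi)$ for every $k$ and every finite $\Pi$.

\emph{(ii) implies (iii).} Let $S(\Pi)=\bigcap_kS_k(\Pi)$. By compactness, $S(\{\base\})$ is nonempty. Fix $y\in S(\Pi)$ and an experiment $\pi$. The sets
\[
\{y'\in S_k(\Pi\cup\{\pi\}):y\preceq y'\}
\]
are nonempty, compact and decreasing in $k$. So some $y'\in S(\Pi\cup\{\pi\})$ satisfies $y\preceq y'$. Start from any $y_0\in S(\{\base\})$ and choose such a successor after each disclosure. This defines a ratchet rule that meets $t$.

\emph{(iii) implies (iv).} Let $(y_j)$ be a ratchet rule that meets $t$. We construct $x_j\in K(\Pi_j)$ inductively so that
\[
x_{j-1}\preceq x_j\preceq y_j,\qquad u(x_j)=\max\{u(x_0),t(\Pi_j)\}.
\]
Put $x_0=y_0$. If $t(\Pi_j)\le u(x_{j-1})$, put $x_j=x_{j-1}$. Both properties hold, because $y_{j-1}\preceq y_j$ and $t(\Pi_{j-1})\le t(\Pi_j)$.

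Otherwise $u(x_{j-1})<t(\Pi_j)\le u(y_j)$. Let $x_j$ be the point on the segment from $x_{j-1}$ to $y_j$ at which $u=t(\Pi_j)$. Both endpoints lie in the convex set $K(\Pi_j)$, so $x_j$ does too. Since $x_{j-1}\preceq y_{j-1}\preceq y_j$, every $v\in V$ is nondecreasing along the segment. Hence $x_{j-1}\preceq x_j\preceq y_j$.

\emph{(iv) implies (i).} This is Lemma~\ref{lem:implement}.
\end{proof}

Tightness is what makes the theorem useful for impossibility results. Once the default is fixed, the increase in the receiver's payoff at each step is known. That increase limits how far the outcome can move against the sender's bias.

The proof uses no special property of experiments. It applies whenever the agent holds finitely many options, each option gives a compact convex set of outcomes, and lotteries over options are allowed. Project choice is one such setting.

\subsection{Quota Rules Revisited}

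\begin{corollary}[Unrestricted Biases]\label{cor:quota}
Let $V=u+W$ for a linear space $W$. Then $t$ is attainable if and only if there is $x_0\in K(\base)$ such that every $K(\pi)$ contains an outcome $x$ with $u(x)\ge t(u^*(\pi))$ and $w(x)=w(x_0)$ for all $w\in W$.
\end{corollary}

\begin{proof}
Here $x\preceq x'$ means that $u(x)\le u(x')$ and $w(x)=w(x')$ for all $w\in W$. Necessity follows from lists of length one, since $K(\{\base,\pi\})=K(\pi)$. For sufficiency, assign to each list a maximizer of $u$ among the outcomes in $K(\Pi_j)$ with the given expectations of $W$. This is a ratchet rule that meets $t$.
\end{proof}

If $W$ consists of all functions of the action, the condition fixes a quota, and we recover Theorems~1 and~2 of BGL. If $W$ consists of all functions, the outcome cannot be revised at all, in line with their Theorem~3.

One might hope that quotas also protect the receiver when the sender merely ranks the states as he does, as they do in \citet{Frankel}. The next result shows that this knowledge can be almost worthless under any mechanism. Define the \emph{binary environment} by $A=\{0,1\}$, $u(a,\omega)=a\omega$ and $\base=\none$, where $\Omega\subset\RR$ contains states of both signs.

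\begin{corollary}[Ordinal Alignment]
In the binary environment, let $V$ consist of all $v$ such that $v(1,\omega)-v(0,\omega)$ is nondecreasing in $\omega$. Let $\bar\omega=\max\Omega$. Every mechanism has worst-case regret at least
\[
\mathbb{E}[\max\{\omega,0\}]-u^*(\none)-\rho(\bar\omega)\,\bar\omega .
\]
\end{corollary}

\begin{proof}
Let $\pi$ reveal whether the event $E=\{0<\omega<\bar\omega\}$ occurs. Its value is at least $\mathbb{E}[\max\{\omega,0\}]-\rho(\bar\omega)\bar\omega$. Consider any ratchet rule. Its default takes action $1$ with some probability $q_0$. After $\pi$ it takes action $1$ with some probability $\alpha$ on $E$ and $\alpha'$ off $E$.

The utilities $a\mathbf{1}\{\omega=\bar\omega\}$ and $-a\mathbf{1}\{\omega\le0\}$ belong to $V$, so $\alpha'=q_0$. The utilities $\pm a$ belong to $V$, so the total probability of action $1$ is unchanged. Thus $x_1=x_0$ and $u(x_1)\le u^*(\none)$. Theorem~\ref{thm:main} gives the bound.
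\end{proof}

When the top state contributes little, this bound is nearly the whole value of information.

\section{One-Dimensional Bias}

\subsection{Optimal Band Rules}

Let $b:A\times\Omega\to\RR$ be known, let $W$ be a linear space of functions, and let $\beta_-,\beta_+\in[0,\infty]$. In this section
\begin{equation}\label{eq:scalar}
V=\{u+w+\theta b:\ w\in W,\ \theta\in\RR,\ -\beta_-\le\theta\le\beta_+\}.
\end{equation}
With $W=\{0\}$, the receiver knows what the sender cares about besides $u$, but not how much. If $W$ consists of all functions of the action, \eqref{eq:scalar} adds one state-dependent motive to BGL's model. For $\Delta\ge0$ we use the conventions $\Delta/\infty=0$, $0/0=0$, and $\Delta/0=\infty$ when $\Delta>0$.

Given a default $x_0\in K(\base)$, put $\tau(\Pi)=\max\{u(x_0),t(\Pi)\}$ and
\[
I(\Pi)=\{b(x):x\in K(\Pi),\ u(x)=\tau(\Pi),\ w(x)=w(x_0)\text{ for all }w\in W\}.
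\]
When nonempty, this is an interval $[\ell(\Pi),h(\Pi)]$. We write $I(\pi,\pi')$ for $I(\{\base,\pi,\pi'\})$, and similarly for the other functions and for a single experiment. Define
\begin{align*}
\underline y(\Pi)&=\sup_{\Pi'\supseteq\Pi}\Big\{\ell(\Pi')-\frac{\tau(\Pi')-\tau(\Pi)}{\beta_-}\Big\},\\
\overline y(\Pi)&=\inf_{\Pi'\supseteq\Pi}\Big\{h(\Pi')+\frac{\tau(\Pi')-\tau(\Pi)}{\beta_+}\Big\}.
\end{align*}

\begin{definition}[Band Rules]
Under the \emph{band rule} with default $x_0$, the sender discloses $\Pi$ and picks $y\in[\underline y(\Pi),\overline y(\Pi)]$. The receiver implements an outcome $x\in K(\Pi)$ with $b(x)=y$, $u(x)=\tau(\Pi)$ and $w(x)=w(x_0)$ for all $w\in W$.
\end{definition}

\begin{theorem}[Optimality of Band Rules]\label{thm:band}
Let $V$ be given by \eqref{eq:scalar}. A target $t$ is attainable if and only if there is a default such that every $I(\pi)$ is nonempty and, for all experiments $\pi,\pi',\pi''$,
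\begin{equation}\label{eq:triple}
\ell(\pi,\pi')-\frac{\tau(\pi,\pi')-\tau(\pi)}{\beta_-}\ \le\ h(\pi,\pi'')+\frac{\tau(\pi,\pi'')-\tau(\pi)}{\beta_+}.
\end{equation}
For any such default, the band rule is well defined and attains $t$.
\end{theorem}

After seeing $\pi$, the receiver must be ready for an experiment $\pi'$ that calls for a high value of $b$ and for an experiment $\pi''$ that calls for a low one. Condition \eqref{eq:triple} says that some value of $b$ is within reach of both. In one dimension, he need not look further ahead.

\begin{proof}
\emph{Necessity.} Take a ratchet rule that meets $t$ tightly, and use its default. Expectations of functions in $W$ are constant along every list, so $b(x_j)\in I(\Pi_j)$. Consider the list $(\pi,\pi')$ and let $\Delta=\tau(\pi,\pi')-\tau(\pi)$.

If $\Delta>0$, the relation $x_1\preceq x_2$ gives $b(x_2)\le b(x_1)+\Delta/\beta_-$. If $\Delta=0$, then $b(x_1)\in I(\pi,\pi')$. In both cases the left side of \eqref{eq:triple} is at most $b(x_1)$. The list $(\pi,\pi'')$ has the same $x_1$, and the symmetric argument shows that the right side is at least $b(x_1)$.

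\emph{Sufficiency.} Let $\Pi',\Pi''\supseteq\Pi$, and let $\pi,\pi',\pi''$ be best experiments of $\Pi,\Pi',\Pi''$. Deleting experiments while keeping a best one preserves $\tau$ and shrinks $I$. Hence all the intervals are nonempty, and
\[
\ell(\Pi')\le\ell(\pi,\pi'),\qquad h(\Pi'')\ge h(\pi,\pi'').
\]
Condition \eqref{eq:triple} now gives $\underline y(\Pi)\le\overline y(\Pi)$. Taking $\Pi'=\Pi$ in the definitions shows that the band lies in $I(\Pi)$. So the rule is well defined.

Let $\hat\Pi\subseteq\Pi$ and $\Delta=\tau(\Pi)-\tau(\hat\Pi)\ge0$. Every superset of $\Pi$ contains $\hat\Pi$, so $\overline y(\hat\Pi)\le\overline y(\Pi)+\Delta/\beta_+$. A sender with $\theta>0$ picks the top of the band, and $\theta\le\beta_+$ gives
\[
\tau(\hat\Pi)+\theta\,\overline y(\hat\Pi)\le\tau(\Pi)+\theta\,\overline y(\Pi).
\]
The term $w(x_0)$ does not depend on her report, so full disclosure is optimal. The case $\theta<0$ is symmetric, and the case $\theta=0$ follows from $\Delta\ge0$. The receiver obtains $\tau(\Pi)\ge t(\Pi)$.
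\end{proof}

\subsection{Binary Actions}\label{sec:binary}

Consider the binary environment with $W=\{0\}$ and $b(a,\omega)=a$. An outcome is summarized by a pair $(q,U)$, the probability of action $1$ and the receiver's payoff. The band is then a range of permitted quotas. We begin with the familiar case of a sender who is known to favor approval.

\begin{example}[Known Direction]\label{ex:direction}
Let the states $-1$ and $1$ be equally likely, and let $\theta\in[0,\infty)$. The min-max regret is
\[
\max_{0\le s\le1/2}\ \frac{s(1-2s)}{(\sqrt s+\sqrt{1-s})^2}\approx0.067 .
\]
The best fixed quota has regret $(3-2\sqrt2)/2\approx0.086$.
\end{example}

We next consider a bias of unknown sign, $|\theta|\le\beta$, and any prior. Label the actions so that the prior mean of $\omega$ is nonpositive. Let $f(q)$ be the receiver's payoff under full information and quota $q$, and let
\[
\bar q=\max\{q\in[0,1]:f(q)\ge0\}.
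\]
This is the largest probability of action $1$ that a sender can induce in the model of \citet{KG}. Let $R(\beta)$ be the min-max regret over mechanisms. Let $R^{\mathrm{dec}}(\beta)$ be the infimum of worst-case regret over decision rules.

\begin{proposition}[The Value of General Mechanisms]\label{prop:four}
In the binary environment with $V=\{u+\theta a:|\theta|\le\beta\}$, we have $R(\beta)\le\beta\bar q/4$ for every $\beta>0$. Moreover,
\[
\lim_{\beta\to0}\frac{R(\beta)}{\beta}=\frac{\bar q}{4},\qquad\lim_{\beta\to0}\frac{R^{\mathrm{dec}}(\beta)}{\beta}=\bar q ,
\]
and the myopic decision rule achieves the second limit.
\end{proposition}

The proofs of both results are in the Appendix. The proposition shows that BGL's equivalence between decision rules and general mechanisms does not carry over to small biases once lotteries over experiments are allowed.

\section{Many Actions}\label{sec:many}

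We now turn to two sets of biases with unrestricted dimension. Both rules below use the same device. Given a list, let $s_j=u^*(\Pi_j)$. For $z\le s_j$, let $\xi(z)$ be a receiver-optimal outcome of the first experiment in $(\base,\pi_1,\dots,\pi_j)$ whose value is at least $z$, with one such outcome fixed for each experiment. Then $\xi$ is a step function,
\[
\xi(z)\in K(\Pi_j),\qquad u(\xi(z))\ge z,
\]
and $\xi(z)$ does not change when the list is extended. The rules average $\xi$ over a moving window, so that better experiments are phased in gradually.

\subsection{Bounded State-Independent Bias}

For $L>0$, let
\[
V_L=\{u+b:\ b:A\to\RR,\ \max b-\min b\le L\}.
\]
Let $R_Q$ be the regret of the best fixed quota, which does not depend on $L$. Define
\[
H(r)=\int_0^r\max\{1-z/L,0\}\dd z=
\begin{cases}r-r^2/(2L),& r\le L,\\ L/2,& r\ge L.\end{cases}
\]

\begin{theorem}[Bounded Bias]\label{thm:additive}
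Let $V=V_L$.
\begin{enumerate}[(a)]
\item If $u^*(\base)-u^*(\none)\ge H(R_Q)$, the min-max regret is at most $H(R_Q)$.
\item For all $r,\eta>0$ there is an environment that satisfies the condition in (a), has $R_Q\le r$, and has min-max regret at least $H(r)-\eta$.
\end{enumerate}
\end{theorem}

Under the condition in (a), any finite bound on the bias makes a fixed quota strictly suboptimal, unless its regret is already zero. The condition lets the receiver leave part of the baseline evidence unused at the default. His payoff then has room to rise with every later improvement. The Appendix shows that the condition cannot be dropped.

\begin{proof}[Proof of (a)]
Assume $R_Q>0$, since otherwise the quota suffices. Let $q(x)$ be the action marginal of $x$, and let $\|\cdot\|$ be half the $\ell_1$ norm. Then
\begin{equation}\label{eq:speed}
x\preceq x'\iff u(x')-u(x)\ge L\,\|q(x')-q(x)\|.
\end{equation}
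Put $\delta=\min\{R_Q,L\}$, $\varepsilon=\delta/L$, and
\[
y_j=\frac1\delta\int_{s_j-\delta}^{s_j}\xi(z)\dd z\in K(\Pi_j).
\]
We have $u(y_j)\ge s_j-\delta/2$. Since $y_j-y_{j-1}=\delta^{-1}\int_{s_{j-1}}^{s_j}[\xi(z)-\xi(z-\delta)]\dd z$, we also have
\[
\|q(y_j)-q(y_{j-1})\|\le(s_j-s_{j-1})/\delta .
\]

Let $q^*$ be an optimal quota. Some outcome in $K(\Pi_j)$ has marginal $q^*$ and payoff at least $s_j-R_Q$. Mix it with $y_j$, giving $y_j$ weight $\varepsilon$. The mixture has marginal $q_j=(1-\varepsilon)q^*+\varepsilon q(y_j)$ and payoff at least
\[
s_j-(1-\varepsilon)R_Q-\varepsilon\delta/2=s_j-H(R_Q).
\]
Drawing the action from $q_j$ independently of the state yields at most $u^*(\none)$, and $u^*(\none)\le s_j-H(R_Q)$ by assumption. By convexity, some $x_j\in K(\Pi_j)$ has marginal $q_j$ and payoff exactly $s_j-H(R_Q)$. Finally,
\[
L\|q_j-q_{j-1}\|\le L\varepsilon(s_j-s_{j-1})/\delta=u(x_j)-u(x_{j-1}).
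\]
By \eqref{eq:speed} this is a ratchet rule, and Lemma~\ref{lem:implement} applies.
\end{proof}

Part (b) is proved in the Appendix by running a tight ratchet rule on a long list. The length is essential.

\begin{remark}\label{rem:depth}
Suppose that $u^*(\base)-u^*(\none)\ge L/2$ and that feasible sets have at most $k$ elements. Take $\delta=L$ and $\varepsilon=1$ above. The function $\xi$ then has at most $k$ steps in the window, and a step of length $l$ contributes $l^2/2$ to $\int[u(\xi(z))-z]\dd z$. Hence $u(y_j)\ge s_j-L/2+L/(2k)$, and the same proof gives regret at most $(1-1/k)L/2$. The environments constructed for (b) with $r=L$ have regret arbitrarily close to $L/2$. Thus no fixed size of feasible set determines the min-max regret across environments.
\end{remark}

\subsection{State-Dependent Stakes}

Suppose that $u\ge0$ and that some \emph{null action} pays zero in every state. For $\kappa>1$, let
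\[
V^\kappa=\{v:\ u(a,\omega)\le v(a,\omega)\le\kappa\,u(a,\omega)\text{ for all }a,\omega\}.
\]
The sender may weigh successes differently across states and actions, by a factor of at most $\kappa$. The myopic decision rule secures the ratio $1/\kappa$. Indeed, if she chooses $x$ over a second-best outcome $x^*$, then $\kappa u(x)\ge v(x)\ge v(x^*)\ge u(x^*)$.

\begin{theorem}[State-Dependent Stakes]\label{thm:stakes}
Suppose that $u\ge0$, that a null action exists, and that $V=V^\kappa$.
\begin{enumerate}[(a)]
\item A ratchet rule secures the competitive ratio
\[
c_\kappa=\frac{\kappa-1}{\kappa\ln\kappa}.
\]
\item For every $\eta>0$ there is such an environment in which no mechanism secures more than $c_\kappa+\eta$ and no decision rule secures more than $1/\kappa+\eta$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (a)]
For $0<z\le s_j$, mix $\xi(z)$ with the null action to obtain an outcome $\zeta(z)$ with $u(\zeta(z))=z$. Let $x_j$ be the null action if $s_j=0$. Otherwise let
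\[
x_j=\frac1{\ln\kappa}\int_{s_j/\kappa}^{s_j}\zeta(z)\,\frac{\mathrm{d}z}{z}.
\]
The weights integrate to one, so $x_j\in K(\Pi_j)$, and $u(x_j)=c_\kappa s_j$. Fix $v\in V^\kappa$. If $s_{j-1}=0$, then $v(x_j)\ge0=v(x_{j-1})$. Otherwise
\[
v(x_j)-v(x_{j-1})=\frac1{\ln\kappa}\int_{s_{j-1}}^{s_j}\big[v(\zeta(z))-v(\zeta(z/\kappa))\big]\frac{\mathrm{d}z}{z}\ge0,
\]
because $v(\zeta(z))\ge z\ge v(\zeta(z/\kappa))$. Lemma~\ref{lem:implement} applies.
\end{proof}

Part (b) is proved in the Appendix. The guarantee vanishes as $\kappa$ grows, but only at a logarithmic rate.

\section{Conclusion}

For any convex set of sender utilities, a receiver who can randomize over disclosed experiments can guarantee exactly what he could guarantee by making unanimous improvements as experiments arrive. His knowledge of the sender's preferences matters only through the revisions it permits. Unrestricted state-independent biases permit no change in the distribution of actions, which gives a quota. A bounded or one-sided scalar bias permits limited change, which gives a band.

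For general multidimensional biases, our characterization is a recursion and not a closed form. The bounds in Section~\ref{sec:many} are sharp across environments, but the rules that achieve them need not be optimal in a given environment. The sharp constants for a fixed number of actions greater than two, and the complexity of computing an optimal ratchet rule, remain open.

\newpage
\appendix

\section{Remaining Proofs}

In the binary environment we identify outcomes with pairs $(q,U)$. A \emph{peak} of $\Pi$ is an outcome $(y,s)\in K(\Pi)$ with $s=u^*(\Pi)$.

\begin{proof}[Proof of Example~\ref{ex:direction}]
Every default has payoff zero. For regret $R>0$, a set of value $s$ therefore has $\tau=\max\{s-R,0\}$, and every $I(\Pi)$ is nonempty. Since $\beta_-=0$ and $\beta_+=\infty$, condition \eqref{eq:triple} reduces to
\[
\ell(\pi)\le h(\pi,\pi'')\qquad\text{for all }\pi,\pi''.
\]
Let $(y,s)$ be a peak of $\pi$, and let $(y'',s+\sigma)$ be a peak of $\{\none,\pi,\pi''\}$. Since $f(q)=\min\{q,1-q\}$, we have $y\le1-s$ and $y''\ge s+\sigma$.

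If $s\le R$, then $\ell(\pi)=0$ and the condition holds. If $s>R$, the segment from $(0,0)$ to $(y,s)$ gives $\ell(\pi)\le y(1-R/s)$. If also $\sigma\le R$, then $y\in I(\pi,\pi'')$ and the condition holds. If $\sigma>R$, the segment between the two peaks gives
\[
h(\pi,\pi'')\ge y-(y-y'')(1-R/\sigma).
\]
So it suffices that $(1-y''/y)(1-R/\sigma)\le R/s$. This is most demanding when $y=1-s$ and $y''=s+\sigma$. Two-signal experiments with these peaks exist. For them, both segments lie on the boundary of the respective outcome sets, so both bounds are equalities. Hence $R$ is attainable if and only if
\[
(1-2s-\sigma)(1-R/\sigma)\le R(1-s)/s\qquad\text{whenever }s,\sigma>R,\ s+\sigma\le1/2 .
\]
The left side is at most $(\sqrt{1-2s}-\sqrt R)^2$, with equality at $\sigma=\sqrt{R(1-2s)}$. Rearranging shows that the stated value is attainable. At the maximizer, $s\approx0.228$ and $\sigma\approx0.191$ satisfy the constraints strictly, so no smaller value is attainable.

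Among fixed quotas, $1/2$ is optimal by symmetry and convexity. Among experiments of value $s$, it does worst on the two-signal experiment with peak $(1-s,s)$, where it earns $s/(2(1-s))$. Its regret is $\max_s s(1-2s)/(2(1-s))=(3-2\sqrt2)/2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:four}]
Let the prior mean be $-\nu\le0$. Then $K(\none)$ is the segment from $(0,0)$ to $(1,-\nu)$. Every peak $(y,s)$ has $s\ge0$, and hence $y\in[0,\bar q]$.

\medskip\noindent\emph{Step 1: upper bound for mechanisms.} Put $R=\beta\bar q/4$. The inequality $(\sigma-2R)^2\ge0$ gives
\begin{equation}\label{eq:square}
\bar q\,(1-R/\sigma)\le\sigma/\beta\qquad\text{for all }\sigma>0 .
\end{equation}
Use the default $(q_0,-\nu q_0)$ with $q_0=R/(\beta+\nu)\le1/4$. Its payoff equals $\beta q_0-R$, so a set of value $s$ has $\tau=\max\{s,\beta q_0\}-R$.

Fix $\Pi$, with peak $(y,s)$ and level $\tau=\tau(\Pi)$. By Theorem~\ref{thm:band}, it suffices to find $p\in I(\Pi)$ such that every $\Pi'\supseteq\Pi$ satisfies
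\[
\text{(A)}\quad\ell(\Pi')\le p+\Delta/\beta,\qquad\qquad\text{(B)}\quad h(\Pi')\ge p-\Delta/\beta .
\]
Here $\tau'=\tau(\Pi')$ and $\Delta=\tau'-\tau$. Let $(y',s')$ be a peak of $\Pi'$.

First, (B) holds for any $p\in I(\Pi)$ with $p\le q_0$. This is clear if $\Delta=0$. If $\Delta>0$, then $s'-\tau=R+\Delta$. The segment from $(p,\tau)$ to $(y',s')$ reaches level $\tau'$ at a quota of at least
\[
p-\frac{p\Delta}{R+\Delta}\ge p-\frac{q_0\Delta}{R}\ge p-\frac\Delta\beta .
\]

\emph{Case 1: $s\le\beta q_0$.} Take $p=q_0$, so that only (A) remains. If $\tau'\le0$, the segment from the default to $(0,0)$ gives $\ell(\Pi')\le q_0$. If $\tau'>0$, then $\tau'=s'-R$ and $\Delta=s'-\beta q_0$. The segment from $(0,0)$ to $(y',s')$ and \eqref{eq:square} give
\[
\ell(\Pi')\le\bar q(1-R/s')\le s'/\beta=p+\Delta/\beta .
\]

\emph{Case 2: $s>\beta q_0$.} Now $\tau=s-R$ and $\Delta=s'-s$. If $-\nu y\le\tau$, take $p=y$. Then $(p,\tau)$ lies between $(y,-\nu y)$ and the peak, so $p\in I(\Pi)$. Otherwise $-\nu q_0<\tau<-\nu y$. Take $p=-\tau/\nu\in(y,q_0)$, for which $(p,\tau)\in K(\none)$.

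If $\Delta\le R$, the segment from $(p,\tau)$ to $(y,s)$ gives an element of $I(\Pi')$ in $[y,p]$. If $\Delta>R$, the segment between the two peaks gives an element of $I(\Pi')$ within distance $\bar q(1-R/\Delta)\le\Delta/\beta$ of $y$. Since $y\le p$, this proves (A). It also proves (B) when $p=y$. When $p\neq y$ we have $p<q_0$, and (B) was shown above.

\medskip\noindent\emph{Step 2: two families of experiments.} The function $f$ is continuous and concave, with $f(0)=0$, $f(1)\le0$ and a positive maximum. For $0<s<\max f$, let $y_-(s)<y_+(s)$ be the solutions of $f(y)=s$. They are continuous in $s$, and $y_+(s)-y_-(s)\to\bar q$ as $s\to0$.

Let $\pi_\pm(s)$ report whether the state lies in the top $y_\pm(s)$ fraction of the prior, randomizing at the boundary state. Its outcomes are mixtures of the peak $(y_\pm(s),s)$ and three points with $U\le0$. For $0<R<s$, an outcome with $U\ge s-R$ puts weight at least $1-R/s$ on the peak. It therefore satisfies
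\begin{equation}\label{eq:near}
|q-y_\pm(s)|\le R/s .
\end{equation}
From now on fix $s$, and take $\beta<\min\{s,1\}$ with $s+2\beta<\max f$.

\medskip\noindent\emph{Step 3: lower bound for mechanisms.} Suppose that regret $R\in(0,\beta]$ is attainable. Run a tight ratchet rule on the list $(\pi_-(s),\pi_+(s+2R))$. The default has nonpositive payoff, so the two outcomes are $(q_1,s-R)$ and $(q_2,s+R)$ for some $q_1,q_2$. By \eqref{eq:near}, $q_1\le y_-(s)+R/s$.

The second outcome is a mixture of the two peaks and of points with $U\le0$. It puts weight at least $1/2$ on the higher peak and at most $R/s$ on the points with $U\le0$. Hence
\[
q_2\ge\tfrac12\big[y_+(s+2R)+y_-(s)\big]-R/s .
\]
The sender with $\theta=-\beta$ weakly prefers the second outcome, so $2R\ge\beta(q_2-q_1)$. Thus
\[
\frac R\beta\ge\frac{y_+(s+2R)-y_-(s)}4-\frac Rs .
\]
Letting $\beta\to0$ and then $s\to0$ gives $\liminf R(\beta)/\beta\ge\bar q/4$.

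\medskip\noindent\emph{Step 4: decision rules.} The myopic rule selects a peak of each experiment. All its quotas lie in $[0,\bar q]$, so the sender gives up at most $\beta\bar q$ of the receiver's payoff.

Conversely, suppose that a decision rule has regret at most $R\in(0,\beta]$. Let $(q_1,U_1)$ be its outcome under $\pi_-(s)$. The feasible set $\{\none,\pi_-(s)\}$ shows that $U_1\in[s-R,s]$. Put $s'=U_1+R+\beta^2\in[s,s+2\beta]$, and let $(q_2,U_2)$ be the outcome under $\pi_+(s')$.

From $\{\none,\pi_-(s),\pi_+(s')\}$, every sender must choose $\pi_+(s')$, since the other choices leave regret above $R$. Hence $U_2\in[s'-R,s']$. The sender with $\theta=-\beta$ and \eqref{eq:near} give
\[
R+\beta^2\ge U_2-U_1\ge\beta(q_2-q_1)\ge\beta\big[y_+(s')-y_-(s)-2R/s\big].
\]
Divide by $\beta$, let $\beta\to0$, and then let $s\to0$. A rule with regret above $\beta$ already has regret above $\beta\bar q$. So $\liminf R^{\mathrm{dec}}(\beta)/\beta\ge\bar q$.
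\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:additive}(b)]
Fix $N\ge2$. The state consists of independent bits $\omega_0,\dots,\omega_N$. The bit $\omega_0$ is fair, and $\Pr(\omega_i=0)=1/N$ for $i\ge1$. An action consists of a guess of $\omega_0$ and a project $i\in\{0,\dots,N\}$. A wrong guess costs $2r$. Project $0$ pays zero. Project $i\ge1$ pays $ir/N$ if $\omega_i=1$. If $\omega_i=0$ it incurs a loss, chosen so that its prior mean is $-Nr$.

The baseline reveals $\omega_0$, and $\pi_i$ reveals $(\omega_0,\omega_i)$. Then
\[
u^*(\none)=-r,\qquad u^*(\base)=0,\qquad u^*(\pi_i)=(1-1/N)\,ir/N .
\]
Guessing $\omega_0$ correctly and choosing project $0$ has a fixed action marginal and payoff zero. Since $u\le r$, this shows that $R_Q\le r$. The condition in (a) holds because $H(R_Q)\le r$.

Let $R\le r$ be the min-max regret, and run a tight ratchet rule on $(\pi_1,\dots,\pi_N)$. Let $P_j(x)$ be the probability under $x$ of a project with index above $j$. No experiment in $\Pi_j$ is informative about these projects, so
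\[
-r\le u(x_j)\le r-Nr\,P_j(x_j),
\]
and hence $P_j(x_j)\le2/N$. The utility $u-L\mathbf{1}\{i>j\}$ belongs to $V_L$. So $x_j\preceq x_N$ and tightness give
\[
L\,[P_j(x_N)-P_j(x_j)]\le u(x_N)-u(x_j)\le r(N-j)/N .
\]
Project $i$ pays at most $ir/N$. Therefore
\[
\Big(1-\frac1N\Big)r-R\le u(x_N)\le\frac rN\sum_{j=0}^{N-1}P_j(x_N)\le\frac rN\sum_{j=0}^{N-1}\min\Big\{1,\frac{r(N-j)}{NL}\Big\}+\frac{2r}N .
\]
As $N\to\infty$, the right side converges to $\int_0^r\min\{1,z/L\}\dd z=r-H(r)$. Thus $R\ge H(r)-\eta$ for large $N$.
\end{proof}

\paragraph{The condition in Theorem~\ref{thm:additive}(a).}
Let $0<r<L$ and $\base=\none$, with $N$ equally likely states and $N$ actions. Action $i$ pays $-(N-1)r$ in state $i$ and $r$ in every other state. Every action has prior mean zero, so $R_Q\le r$.

The default of any ratchet rule has payoff zero and takes some action $i$ with probability at most $1/N$. Disclose the experiment that reveals whether $\omega=i$, which has value $r$. If $x_1$ takes action $i$ with probability $p$, then $u(x_1)\le r(p+1/N)$. The relation $x_0\preceq x_1$ requires $u(x_1)\ge L(p-1/N)$. Hence $u(x_1)\le2r/(N(1-r/L))$. By Theorem~\ref{thm:main}, the min-max regret tends to $r>H(r)$ as $N\to\infty$.

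\begin{proof}[Proof of Theorem~\ref{thm:stakes}(b)]
Fix integers $N\ge2$ and $M\ge\kappa/c_\kappa$, and put $s_i=\kappa^{i/N}$. The state has $N$ independent coordinates, each uniform on $M$ values. A non-null action selects a task $i$ and guesses $\omega_i$. It pays $s_i$ if the guess is correct and zero otherwise. Let $\base=\none$, and let $\pi_i$ reveal $\omega_i$. Then $u^*(\none)=\kappa/M\le c_\kappa\le1$ and $u^*(\pi_i)=s_i$.

Let $G_j=u\,\mathbf{1}\{i\le j\}$ be the payoff collected from the first $j$ tasks. Put $v_j=u+(\kappa-1)G_j\in V^\kappa$. Tasks whose coordinates have not been revealed contribute at most $\kappa/M$ to the expected payoff.

\medskip\noindent\emph{Mechanisms.} Suppose that a ratio $c\ge c_\kappa$ is attainable. Run a tight ratchet rule on $(\pi_1,\dots,\pi_N)$. For $j\ge1$ we have $u(x_j)=cs_j$ and $G_j(x_j)\ge cs_j-\kappa/M$. Since $s_N=\kappa$, the inequality $v_j(x_N)\ge v_j(x_j)$ yields
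\[
G_j(x_N)\ge\frac{c\kappa}{\kappa-1}(s_j-1)-\frac\kappa M .
\]
Under $x_N$, the probability of selecting task $i$ and succeeding is $[G_i(x_N)-G_{i-1}(x_N)]/s_i$. These probabilities sum to at most one. Summation by parts gives
\[
1\ge\frac{G_N(x_N)}{s_N}+\sum_{j=1}^{N-1}G_j(x_N)\Big(\frac1{s_j}-\frac1{s_{j+1}}\Big).
\]
Since $G_N(x_N)=c\kappa$, it follows that
\[
1+\frac\kappa M\ge c\,\Big[1+\frac\kappa{\kappa-1}\sum_{j=1}^{N-1}(s_j-1)\Big(\frac1{s_j}-\frac1{s_{j+1}}\Big)\Big].
\]
As $N\to\infty$, the bracket converges to
\[
1+\frac\kappa{\kappa-1}\int_1^\kappa\frac{s-1}{s^2}\dd s=\frac{\kappa\ln\kappa}{\kappa-1}=\frac1{c_\kappa}.
\]
So $c\le c_\kappa+\eta$ when $N$ and $M$ are large.

\medskip\noindent\emph{Decision rules.} Suppose that a decision rule secures a ratio $c>\kappa/M$. Let $U_1$ be the receiver's payoff under $\pi_1$. The feasible set $\{\none,\pi_1\}$ shows that $cs_1\le U_1\le s_1$. If $c\kappa\le U_1$, then $c\kappa\le s_1$.

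Otherwise let $j\ge2$ be the first index with $cs_j>U_1$. Then $s_j=s_1s_{j-1}\le s_1U_1/c$. From $\{\none,\pi_1,\pi_j\}$, the sender with utility $v_1$ must choose $\pi_j$. She obtains at least $\kappa U_1-\kappa^2/M$ from $\pi_1$ and at most $s_j+\kappa^2/M$ from $\pi_j$. Hence
\[
\kappa U_1\le s_1U_1/c+2\kappa^2/M .
\]
Multiplying by $c/U_1\le1$ gives $c\kappa\le s_1+2\kappa^2/M$. This bound also holds if $c\le\kappa/M$. Since $s_1=\kappa^{1/N}$, we have $c\le1/\kappa+\eta$ when $N$ and $M$ are large.
\end{proof}

\end{document}
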